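\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Rc}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}

\title{\bf Clustered or Smooth: Minimax Structure Identification in the Spatial Heterogeneous Additive Partial Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial regression models treat the effect of a covariate either as a smooth surface or as constant on contiguous clusters. We determine when $n$ independent observations in the plane can decide between the two. A smooth effect is H\"older of order $r\ge 1/2$. A clustered effect jumps across an unknown curve that is H\"older of order $\alpha\ge1$. We assume a location density bounded above and below, sub-Gaussian errors, and bounded covariates whose second moments given the location are nondegenerate and known accurately enough. The intercept and the other effects are arbitrary bounded functions. With $\tau=1/\min(\alpha,2)$, the smallest jump that permits a reliable decision has order
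\[
n^{-\nu/(2\nu+2\alpha+2)},\qquad \nu=2\alpha r+\max\Big\{\frac{2r-1}{4},\frac{2r}{5+\tau}\Big\}.
\]
The rate has a phase transition at $r_\alpha=(5+\tau)/(2+2\tau)$. A quadratic statistic attains it above $r_\alpha$, and a cubic statistic attains it below. Our bounds match up to constants, except when $r=r_\alpha$, or $\alpha=1$ and $r<3/2$, where they match up to a factor $n^{o(1)}$. The lower bound disperses a jump into a smooth train of ripples, and controls the resulting statistical distance through the three largest jumps of a Cauchy process.
\end{abstract}

\noindent{\it Keywords:} Cauchy process; Minimax testing; Phase transition; Spatial coefficient clustering; Structure identification.

\section{Introduction}\label{sec:intro}

Regression coefficients that change with location are widely used in climatology, agronomy, epidemiology and regional economics. Two descriptions of such a coefficient compete. In one it is a smooth surface \citep{fotheringham,gelfand}. In the other it is constant on contiguous regions and jumps at their borders \citep{lisang}. The spatial heterogeneous additive partial linear model (SHAPLM) of \citet{zhang2024} uses both, with a bivariate spline for the intercept and a forest lasso for the slopes. The assignment is made in advance, and the fit does not check it: a fusion penalty cuts a gradual trend into regions, and a smoother turns a border into a trend. \citet{zhang2024} therefore ask for a method that identifies which description holds for each covariate.

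Three things make this difficult. First, both hypotheses are infinite dimensional. Second, the border is unknown, and when the jump is small it can only be placed within a strip. Third, a smooth surface has more ways to imitate a jump than by rising steeply. It can fill the strip with small ripples that carry the high-frequency energy of the jump. We show that such ripples determine the difficulty of the problem.

We consider independent observations in the plane, smooth effects of H\"older order $r\ge1/2$, and borders of H\"older order $\alpha\ge1$. Section \ref{sec:assume} lists the assumptions. The most restrictive is that the second moments of the covariates given the location are nondegenerate and known accurately enough. The main results are as follows.
\begin{itemize}
\item We find the minimax exponent of the smallest jump at which a clustered effect can be told from a smooth one. The rate is exact up to constants, except at one critical smoothness $r_\alpha\in[3/2,11/6]$ and when $\alpha=1$, $r<3/2$. It is polynomially smaller than the minimax error of estimating the smooth surface.

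\item We construct a test that attains the rate. It combines a quadratic statistic, which is optimal for $r>r_\alpha$, with a cubic statistic, which takes over for $r<r_\alpha$. The test uses $\alpha$, the jump size of interest and an upper bound on $r$. It does not use $r$ itself, and it requires no structure of the intercept or of the other coefficients beyond boundedness.

\item We give a lower bound method for two mixtures over random curves. It bounds their distance by the expectation of a nonnegative functional of a Cauchy process. Pairs of large jumps of this process produce one branch of the rate, and triples produce the other.
\end{itemize}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} defines the problem and the test, Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} discusses their limits. All proofs are in the supplementary material.

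\section{Related Works}\label{sec:related}

The theory of spatially clustered coefficients has concentrated on estimation within the clustered model. \citet{lisang} fuse coefficients along a minimum spanning tree, and \citet{zhang2024} replace that tree by one learned from a forest. \citet{lin} let the coefficient vary smoothly inside each cluster. \citet{huangsang} prove partition consistency for a Bayesian spanning tree model, and \citet{lima} separate the partition error from the regression error in a neural model. Structure identification is well developed for the choice between linear and nonlinear additive components \citep{zhangchengliu}, where one of the two structures is parametric. We know of no earlier minimax rate for the choice between a clustered and a H\"older smooth spatial coefficient.

The closest theory comes from image analysis. \citet{kt} and \citet{mt} obtain minimax rates for estimating a boundary that is known to exist; see \citet{kimohn} for a recent account. \citet{gt} test hypotheses about the position of a contour, and \citet{ofir} study the detection of faint edges against pure noise. Jumps are tested against smooth functions by \citet{ms} in one dimension and by \citet{qy}, through local fits, in two. A rule that needs a jump to exceed the error of an estimate of the smooth surface cannot go below the rate $n^{-r/(2r+2)}$ of \citet{stone}. Our rate is polynomially smaller.

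Several of our tools are borrowed. The pilot curve is a piecewise polynomial boundary estimator in the manner of \citet{kt}, who also show that functionals of a boundary can be estimated faster than the boundary. Quadratic tests and mixture lower bounds are treated by \citet{ingster}, and polynomial statistics and moment matching by \citet{lns}. Our test functions are modeled on curvelets and shearlets \citep{candes,guo}. Changing the phases of a signal while keeping its power spectrum is the idea of surrogate data \citep{theiler}. Third moments govern multi-reference alignment once power spectra agree \citep{bandeira}, and our use of Jensen's inequality for a mixture density follows that literature. What we add is the cubic test along an estimated curve, the smooth dispersed edge, and the Cauchy process bound that makes the two match.

\section{Model and Method}\label{sec:method}

We observe independent copies $(\s_i,\x_i,y_i)$, $i=1,\dots,n$, where $\s_i$ lies in a bounded open set $\Omega\subset\Rc^2$ and
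\begin{align}\label{eq:model}
y_i=g(\s_i)+\sum_{k=1}^p x_{ik}\beta_k(\s_i)+\epsilon_i .
\end{align}
We study one coefficient, $\beta=\beta_1$. The functions $g,\beta_2,\dots,\beta_p$ are nuisance parameters.

For $r>0$, let $\|f\|_r$ be the largest supremum norm of a derivative of $f$ of order $0,\dots,\lceil r\rceil-1$, plus the largest H\"older constant, with exponent $r-\lceil r\rceil+1$, of a derivative of order $\lceil r\rceil-1$. The \emph{smooth class} $\Sc(r,L)$ consists of the restrictions to $\Omega$ of functions on $\Rc^2$ with $\|f\|_r\le L$. For integer $r$ this is the kind of smoothness that \citet{zhang2024} assume for the intercept.

For the clustered class, fix $H\ge1$ and a nonempty finite family of \emph{windows}. A window is an invertible affine image of $(0,1)^2$ that is contained in $\Omega$, and we write $(u,t)\in(0,1)^2$ for its coordinates. The \emph{clustered class} $\Cc(\alpha,a)$ consists of the functions with finitely many values that, in at least one window, have the form
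\begin{align}\label{eq:fragment}
\beta(u,t)=\beta^-+(\beta^+-\beta^-)\one\{t>\gamma(u)\},\qquad |\beta^+-\beta^-|\ge a,\quad \tfrac14\le\gamma\le\tfrac34,\quad \|\gamma\|_\alpha\le H .
\end{align}
The window, the levels and the curve are unknown. Thus only one piece of one border has to be regular. The number and shapes of the clusters are otherwise free, and $\Omega$ may have holes.

A test answers ``clustered'' or ``smooth'', and the minimax risk is
\[
\mathcal R_n(a)=\inf_{\text{tests}}\Big\{\sup_{\beta\in\Sc(r,L)}\Pb(\text{clustered})+\sup_{\beta\in\Cc(\alpha,a)}\Pb(\text{smooth})\Big\}.
\]
The law of $(\s,\x)$ is fixed. The suprema also range over the nuisance functions and the error law, all subject to Assumption (A2). Throughout, $\alpha\ge1$ and $\tau=1/\min(\alpha,2)$.

\subsection{Pilot Estimation of the Boundary}

Put $Z_i=\omega(\s_i,\x_i)y_i$, with the weight $\omega$ of Assumption (A3). Then $f(\s)=\E(Z\mid\s)$ differs from $\beta(\s)$ by $O(\Delta_n)$, where $\Delta_n$ is the error in that assumption. Form five disjoint subsamples whose sizes are independent Poisson variables with mean $n_0=n/10$. If the sizes add up to more than $n$, answer ``smooth''. The following steps are carried out in each window.

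Define
\begin{align}\label{eq:scales}
\ell=1/\lceil (na^2)^{1/(\alpha+1)}\rceil,\qquad h=\ell^\alpha .
\end{align}
A jump of size $a$ is just visible in a box of length $\ell$ and height $h$. From subsample 4, compute the averages of $Z$ over $\{t>3/4\}$ and over $\{t<1/4\}$, with empty averages set to zero. Change the sign of all $Z_i$ if necessary so that the first is the larger, and let $\bar Z$ be the midpoint of the two.

Divide $[0,1)$ into columns $I=[u_I,u_I+\ell)$. In column $I$, the candidates are the polynomials $P$ in $(u-u_I)/\ell$ of degree less than $\lceil\alpha\rceil$, with coefficients in $h\mathbb Z$ and values in $[1/8,7/8]$ on $I$. The pilot curve $\hat\gamma$ equals on $I$ a candidate that maximizes
\[
\mathrm{sc}(P)=\sum_{i:\,u_i\in I}(Z_i-\bar Z)\one\{t_i>P(u_i)\},
\]
where the sum is over subsample 5.

\subsection{Quadratic and Cubic Statistics}

We look for the jump with thin oriented filters near $\hat\gamma$. Given a constant $M\ge1$ and a relative width $\eta\in(0,1]$, set
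\[
w=\eta h,\qquad b=\ell/\lceil(M/\eta)^\tau\rceil,\qquad \theta_0=a\sqrt{bw}.
\]
Divide $[0,1)$ into intervals $J=[u_J,u_J+b)$. Over $J$, use the coordinates $v=(u-u_J)/b$ and $z=(t-\hat\gamma(u))/w$. Fix a nonnegative $\chi_0\in C_c^\infty(0,1)$ with integral one. A filter $\psi\in C_c^\infty(\Rc)$ generates the \emph{packets}
\begin{align}\label{eq:packets}
\psi_q(u,t)=(bw)^{-1/2}\chi_0(v)\,\psi(z-j-kv),\qquad q=(J,j,k),\quad |j|\le \frac M\eta,\quad |k|\le\frac{Mb}{\ell\eta},
\end{align}
where $j$ and $k$ are integers. Two filters, $\psi$ and $\tilde\psi$, are specified in Section \ref{sec:tuning}.

The unknown location density is removed by local fits. Divide the unit square into squares $Q$ of side $w'=1/\lceil w^{-1}\log n\rceil$, and fix an integer $\bar r\ge2$. On each $Q$, regress $Z$ on the polynomials of degree less than $\bar r$, using a basis $\mathbf e$ that is orthonormal in $L_2(Q)$. Set the fit to zero if $n_0^{-1}\sum_{\s_i\in Q}\mathbf e(\s_i)\mathbf e(\s_i)^\top$ has an eigenvalue below $c_\pi/2$. Here $c_\pi$ is the lower bound that (A1) gives for the location density $\pi$ in window coordinates. Subsamples 1, 2 and 3 yield fits $\hat f_1,\hat f_2,\hat f_3$. With $\langle\cdot,\cdot\rangle$ the Lebesgue inner product, define
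\begin{align}
T_2&=\sum_q\langle\hat f_1,\psi_q\rangle\langle\hat f_2,\psi_q\rangle &&\text{at }\eta=K\ell^{1/4},\label{eq:T2}\\
T_3&=\sum_q\langle\hat f_1,\psi_q\rangle\langle\hat f_2,\psi_q\rangle\big\{\langle\hat f_3,\tilde\psi_q\rangle-\varrho\theta_0\big\} &&\text{at }\eta=K\ell^{1/(5+\tau)}.\label{eq:T3}
\end{align}
The test answers ``clustered'' if and only if, in some window, both
\begin{align}\label{eq:rule}
T_2\ge a^2w/16\qquad\text{and}\qquad T_3\ge\theta_0a^2w/64 .
\end{align}
Each statistic and its threshold are computed at their own value of $\eta$.

The statistic $T_2$ asks whether the strip holds as much fine-scale energy as a jump would create. The statistic $T_3$ asks whether this energy sits in packets whose coefficients are too large for a smooth function. Each coefficient of a jump of size $a$ is far below the noise level, so only the sums are informative.

\subsection{Tuning Parameters Selection}\label{sec:tuning}

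Take $\psi=\psi^0*\psi^0$, where $\psi^0\in C_c^\infty(\Rc)$ has vanishing moments of orders $0,\dots,\bar r-1$. We require that the step response $\Psi(z)=\int_z^\infty\psi$ satisfies $|\Psi|\ge1$ on $[-3,3]$. Any nonzero $\psi^0$ with these moments has this property after a translation, a dilation and a multiplication by a constant.

Let $\varrho=1/(96C_1)$, where $C_1$ is the constant in (\ref{eq:altenergy}), which depends only on $\psi^0$ and $\chi_0$. Choose $\tilde\Psi\in C_c^\infty(\Rc)$ with
\[
\tilde\Psi\ge1\text{ on }[-3,3],\qquad \tilde\Psi\ge-\varrho,\qquad \int\tilde\Psi=0,
\]
for example a bump minus a wide and low bump of the same mass. Put $\tilde\psi=-\tilde\Psi'$. This filter annihilates affine functions. Finally, $M$ and then $K\ge1$ are large constants determined by the desired error probability. None of these choices involves $r$ or $L$.

\section{Theoretical Properties}\label{sec:theory}

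We begin with the range of smooth functions that each statistic can recognize.

\begin{lem}\label{lem:main}
Suppose that Assumptions (A1)--(A4) hold, and let $\delta>0$. The constants $M$ and $K$ can be chosen so that the following statements hold for all large $n$.
\begin{itemize}
\item[(i)] For every $\beta\in\Cc(\alpha,a)$, the test answers ``clustered'' with probability at least $1-\delta$.
\item[(ii)] For each $r\in[1/2,\bar r]$ there is a $c>0$ such that, for every $\beta\in\Sc(r,L)$, the test answers ``smooth'' with probability at least $1-\delta$, provided that
\begin{align}\label{eq:cond}
L\ell^{\alpha r+(2r-1)/8}\le ca,\qquad\text{or}\qquad r\le2\ \text{ and }\ L\ell^{\alpha r+r/(5+\tau)}\le ca .
\end{align}
\end{itemize}
\end{lem}

The first condition in (\ref{eq:cond}) comes from $T_2$ and the second from $T_3$. Solving the weaker one for $a$ leads to
\begin{align}\label{eq:rate}
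a_n^*=n^{-\nu/(2\nu+2\alpha+2)},\qquad \nu=2\alpha r+\max\Big\{\frac{2r-1}{4},\frac{2r}{5+\tau}\Big\}.
\end{align}
The first term in the maximum is the larger exactly when $r$ exceeds
\[
r_\alpha=\frac{5+\tau}{2+2\tau}.
\]
This value is $3/2$ for Lipschitz borders and $11/6$ for all $\alpha\ge2$.

\begin{thm}\label{thm:upper}
Let $\alpha\ge1$, $1/2\le r\le\bar r$, $L>0$ and $\delta>0$. There is a constant $C$ such that, under Assumptions (A1)--(A3) with $a=Ca_n^*$, the two maximal error probabilities of the test (\ref{eq:rule}) add up to at most $\delta$ for all large $n$. In particular,
\[
\limsup_{n\to\infty}\mathcal R_n(Ca_n^*)\le\delta .
\]
\end{thm}

Theorem \ref{thm:upper} can be applied to one covariate at a time, because it allows arbitrary bounded nuisance functions. Suppose that each $\beta_k$ lies in $\Sc(r,L)$ or in $\Cc(\alpha,Ca_n^*)$, and that (A3) holds for each covariate. Then all $p$ effects are labeled correctly with probability at least $1-p\delta$. This gives a method of the kind requested by \citet{zhang2024}. The next theorem shows that no method has a better exponent.

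\begin{thm}\label{thm:lower}
Let $\alpha\ge1$, $r\ge1/2$ and $L>0$, and suppose that Assumptions (A1)--(A2) hold.
\begin{itemize}
\item[(i)] Suppose that $\alpha>1$ and $r\ne r_\alpha$, or that $\alpha=1$ and $r>3/2$. For every $\delta>0$ there is a $c>0$ with
\[
\liminf_{n\to\infty}\mathcal R_n(ca_n^*)\ge1-\delta .
\]
\item[(ii)] In all cases, $\mathcal R_n(n^{-\iota}a_n^*)\to1$ for every $\iota>0$.
\end{itemize}
Both statements remain true when $g=\beta_2=\dots=\beta_p=0$, the errors are $N(0,\sigma^2)$, and the clustered coefficient takes two known values separated by one curve.
\end{thm}

Table \ref{tab:rates} lists some exponents. For all $\alpha$ and $r$ we have $\nu/(\alpha+1)>r$, so $a_n^*$ is polynomially smaller than $n^{-r/(2r+2)}$.

\begin{table}[ht]
\centering
\caption{The exponent of $1/n$ in $a_n^*$. A dagger marks a case covered only by part (ii) of Theorem \ref{thm:lower}.}\label{tab:rates}
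\medskip
\begin{tabular}{lcccc}
\hline
 & $r=1/2$ & $r=1$ & $r=2$ & $r=3$\\
\hline
$\alpha=1$ & $7/38^\dagger$ & $7/26^\dagger$ & $19/54$ & $29/74$\\
$\alpha=2$ & $4/19$ & $8/27$ & $35/94$ & $53/130$\\
Attained by & $T_3$ & $T_3$ & $T_2$ & $T_2$\\
\hline
Estimation exponent $r/(2r+2)$ & $1/6$ & $1/4$ & $1/3$ & $3/8$\\
\hline
\end{tabular}
\end{table}

The proof of Theorem \ref{thm:lower} explains the phase transition. We take a jump along a random curve and change the phases of its frequencies across the curve between $R_0$ and $R_1$, in units of $1/h$. This spreads their energy into low ripples. Frequencies beyond order $R_1$ are removed. The squared Hellinger distance between the two resulting mixtures is at most of order $R_1^{-4}+R_0^{-5-\tau}$ per column, up to a negligible term. The first term is the cost of the missing energy, and the second is the cost of the changed phases. For $r>r_\alpha$, the H\"older norm is decided near $R_1$ and the first term dominates. For $r<r_\alpha$, it is decided near $R_0$ and the second term dominates.

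\section{Discussion}\label{sec:discussion}

We have found the minimax exponent for deciding whether a coefficient of the SHAPLM is clustered or smooth, under an independent design whose conditional second moments are known accurately enough. For $r>r_\alpha$, measuring the fine-scale energy near an estimated border is optimal. For rougher surfaces, including Lipschitz ones, the optimal exponent is attained by measuring how that energy is concentrated.

Several questions remain. First, we have not determined the subpolynomial factor at $r=r_\alpha$, or for $\alpha=1$ and $r<3/2$. Second, the test takes $\alpha$ and $a$ as inputs, and its constants are chosen for the proofs. We have not calibrated it in finite samples. Third, Assumption (A3) needs the covariate to vary given the location. It excludes a covariate that is a fixed function of the location, whose effect cannot be separated from an arbitrary intercept. Finally, the clusters here are flat. A jump that is superposed on a smooth trend poses a different testing problem.

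\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Assumption}\label{sec:assume}

\begin{itemize}
\item[(A1)] The triples $(\s_i,\x_i,\epsilon_i)$ are independent and identically distributed. The density of $\s$ on $\Omega$ lies between two positive constants $c_f$ and $C_f$.
\item[(A2)] The covariates and the measurable functions $g,\beta_1,\dots,\beta_p$ are bounded in absolute value by $B$. For some $\sigma>0$, $\E(e^{\lambda\epsilon}\mid\s,\x)\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.
\item[(A3)] A weight $\omega$ with $|\omega|\le B$ is available such that $\E\{\omega(\s,\x)(1,\x^\top)\mid\s\}$ differs from $(0,1,0,\dots,0)$ by at most $\Delta_n$ in every entry, where $\Delta_n=o(a\ell^{1/8})$.
\item[(A4)] For some $c>0$ and all large $n$, the jump size satisfies $a\ge n^{-1/2+c}$ and $a^2\le h$.
\end{itemize}
For (A3), let $\Sigma(\s)=\E\{(1,\x^\top)^\top(1,\x^\top)\mid\s\}$ have eigenvalues bounded away from zero. The second entry of $\Sigma(\s)^{-1}(1,\x^\top)^\top$ is a bounded weight with $\Delta_n=0$. One may replace $\Sigma$ by an estimate from a separate subsample with uniform error $o_P(a\ell^{1/8})$. If $\Sigma$ does not depend on $\s$, the sample moments suffice, because $n^{-1/2}=o(a\ell^{1/8})$ under (A4). Assumption (A4) holds for every constant multiple of $a_n^*$, since then $a^2\asymp\ell^\nu$ and $\nu>\alpha$ for $r\ge1/2$.

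\section{Notations}

We write $A\lesssim A'$ if $A\le CA'$, and $A\asymp A'$ if both inequalities hold. The constants $c,C$ may change between occurrences. They may depend on the fixed parameters of the model, on the filters and, once it is chosen, on $M$. Unless stated otherwise, they do not depend on $n$, $a$, $K$, $L$ or the unknown functions. Terms $o(\cdot)$ are uniform in the unknown functions, with $K$ fixed. An unmarked norm is the Euclidean or $L_2$ norm. The inverse Fourier transform is $\mathcal F^{-1}[m](z)=(2\pi)^{-1}\int m(\xi)e^{\ii\xi z}d\xi$.

Outside an event of exponentially small probability, the five subsamples coincide with independent marked Poisson processes, and we treat them as such. If the signs of the $Z_i$ are changed, we change those of $f$ and $\beta$ too. Under (A4), for both values of $\eta$,
\begin{align}\label{eq:basic}
na^2h\ell\asymp1,\qquad \ell\le n^{-c},\qquad nw^2\gtrsim\eta^2/\ell\ge\ell^{-1/2},\qquad \Delta_n+n^{-1/2}=o(a\sqrt\eta).
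\end{align}

\section{Supporting Lemmas}

Assumptions (A1)--(A4) are in force in this section and the next.

\begin{lem}\label{lem:pilot}
Suppose that (\ref{eq:fragment}) holds in the window, and put $D_I(x)=(\gamma-\hat\gamma)(u_I+\ell x)/h$ for $0\le x<1$. For each $\delta>0$ there is an $M$ such that, for large $n$, the following has probability at least $1-\delta/4$: after the choice of sign $A=\beta^+-\beta^-\ge a$, and $\|D_I\|_{1/\tau}\le M$ in at least half of the columns.
\end{lem}

\begin{proof}
The two averages from subsample 4 have errors $O(\Delta_n)+O_P(n^{-1/2})$, which are $o_P(a)$. So with probability tending to one, $A\ge a$, and $f-\bar Z$ lies in $[A/4,A]$ above $\gamma$ and in $[-A,-A/4]$ below it. Condition on such a subsample.

Fix a column. Let $P_0$ be the Taylor polynomial of $\gamma$ at $u_I$, with its coefficients rounded to $h\mathbb Z$. It is a candidate for large $n$, and the function $x\mapsto(\gamma-P_0)(u_I+\ell x)/h$ has bounded norm $\|\cdot\|_\alpha$. Let $P$ be a candidate such that the largest absolute coefficient of $P-P_0$ is $kh$. By the equivalence of norms on polynomials, the region between the two graphs has area $\asymp kh\ell$. Put $Y=\mathrm{sc}(P)-\mathrm{sc}(P_0)$. Comparing both scores with that of $\gamma$ gives
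\[
\E Y\le-cnA\int_I|P-\gamma|+CnA\int_I|P_0-\gamma|\le-cnakh\ell
\]
once $k$ exceeds a constant. By the exponential formula for Poisson sums and (A2),
\[
\log\E e^{\lambda Y}\le\lambda\E Y+C\lambda^2nkh\ell,\qquad 0\le\lambda\le1.
\]
Taking $\lambda$ to be a small multiple of $a$ yields $\Pb(Y\ge0)\le e^{-ck}$.

There are at most $(2k+1)^{\lceil\alpha\rceil}$ such candidates. Hence, for a large constant $k_0$, all coefficients of $\hat\gamma-P_0$ are at most $k_0h$ in absolute value with probability at least $1-\delta/16$. In that case $\|D_I\|_{1/\tau}\lesssim\|D_I\|_\alpha\lesssim k_0$. By Markov's inequality, this fails in more than half of the columns with probability at most $\delta/8$.
\end{proof}

\begin{lem}\label{lem:bessel}
Let $\psi\in C_c^\infty(\Rc)$ be any filter with integral zero. Then $\sum_q\langle F,\psi_q\rangle^2\le C\|F\|^2$ for all $F\in L_2$, where $C$ depends only on $\psi$ and $\chi_0$.
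\end{lem}

\begin{proof}
It suffices to bound the absolute row sums of the Gram matrix. Packets over different intervals $J$ are orthogonal. Two packets over the same $J$, with indices differing by $(j,k)$, have inner product $\int\chi_0(v)^2A_0(j+kv)dv$, where $A_0$ is the autocorrelation of $\psi$. Since $\psi$ has a compactly supported primitive, $A_0=A_1''$ for some $A_1\in C_c^\infty$. For $k\ne0$, two integrations by parts give
\[
\sum_j\Big|\int\chi_0^2(v)A_0(j+kv)dv\Big|\le k^{-2}\int|(\chi_0^2)''(v)|\sum_j|A_1(j+kv)|\,dv\le Ck^{-2}.
\]
The sum for $k=0$ is finite as well.
\end{proof}

\begin{lem}\label{lem:fit}
Let $\hat f$ be one of the three fits and $\bar f=\E\hat f$. For each square $Q$ and each polynomial $P$ of degree less than $\bar r$,
\[
\sup_Q|\bar f-P|\lesssim\sup_Q|f-P|+n^{-1}.
\]
Moreover, $\Var\langle\hat f,F\rangle\lesssim\|F\|^2/n$ for every $F\in L_2$.
\end{lem}

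\begin{proof}
We have $\|\mathbf e\|\lesssim1/w'$ on $Q$. The empirical Gram matrix $\hat{\mathbf G}$ has expectation at least $c_\pi\mathbf I$. By Bernstein's inequality for its entries and (\ref{eq:basic}), the fit is set to zero with probability at most $C\exp(-cnw'^2)\lesssim n^{-1}$. Otherwise,
\[
\hat f-P=\mathbf e^\top\hat{\mathbf G}^{-1}\mathbf V,\qquad \mathbf V=n_0^{-1}\sum_{\s_i\in Q}\mathbf e(\s_i)\{Z_i-P(\s_i)\}.
\]
Given the locations, the mean of this expression is at most $CN_Q(nw'^2)^{-1}\sup_Q|f-P|$ in absolute value, where $N_Q$ counts the points in $Q$. Since $\E N_Q\lesssim nw'^2$ and $f$ is bounded, the first claim follows.

Now let $P$ be the projection of $f$ onto the polynomials in $L_2(Q,\pi)$. It is uniformly bounded, and $\E\mathbf V=0$. The variance formula for Poisson sums gives $\E\|\mathbf V\|^2\lesssim1/n$. Thus $\E\int_Q(\hat f-P)^2\lesssim1/n$. The second claim follows from the Cauchy--Schwarz inequality on each square and the independence of different squares.
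\end{proof}

\section{Proof of Lemma \ref{lem:main}}

\begin{proof}
Take $M$ from Lemma \ref{lem:pilot}. Fix a window and condition on subsamples 4 and 5. All packets are supported in a strip $\mathcal U=\{|t-\hat\gamma(u)|\le Ch\}$, which lies well inside the range $0<t<1$ for large $n$. Since $Mb/(\ell\eta)\ge1/2$, the number $N_\eta$ of packets is at most of order $1/(\ell\eta^2)$. By (\ref{eq:basic}),
\begin{align}\label{eq:sizes}
n\theta_0^2\asymp\eta^{1+\tau}\le1,\qquad na^2w\asymp\eta/\ell .
\end{align}
Write $\theta_q=\langle\bar f,\psi_q\rangle$ and $\tilde\theta_q=\langle\bar f,\tilde\psi_q\rangle$, and let $\theta$ be the vector of the $\theta_q$. Then
\[
\E T_2=\|\theta\|^2,\qquad \E T_3=\sum_q\theta_q^2(\tilde\theta_q-\varrho\theta_0).
\]
The factorization of $\psi$ gives $\langle\beta,\psi_q\rangle=\langle\beta^\star,\psi^0_q\rangle$, where $\beta^\star(u,t)=\int\beta(u,t+wx)\psi^0(x)dx$. By Lemma \ref{lem:bessel},
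\begin{align}\label{eq:energy}
\|\theta\|^2\le C\int_{\mathcal U}(\beta^\star)^2+C\int_{\mathcal U}(\bar f-\beta)^2,
\end{align}
with $C$ depending only on $\psi^0$ and $\chi_0$.

\medskip\noindent\emph{Variances.} By Lemmas \ref{lem:bessel} and \ref{lem:fit}, each of the three independent vectors in (\ref{eq:T3}) has a covariance matrix of operator norm $O(1/n)$. Expanding the square writes $\Var\,T_3$ as a sum of seven terms $\mathbf c^\top\mathbf S\mathbf c$. Here $\mathbf S$ is the entrywise product of $k\ge1$ of these covariance matrices, and $\mathbf c$ is the entrywise product of the other $3-k$ mean vectors, or the vector of ones if $k=3$. The operator norm is submultiplicative for entrywise products, so $\mathbf S$ has norm $O(n^{-k})$.

Suppose that $|\theta_q|+|\tilde\theta_q|\lesssim\Lambda\theta_0$ for all $q$, with $\Lambda\ge1$. Then $\Var\,T_3\lesssim\Lambda^4N_\eta/n^3$ by (\ref{eq:sizes}), and hence
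\begin{align}\label{eq:var3}
\Var\,T_3/(\theta_0a^2w)^2\lesssim\Lambda^4\ell/\eta^{5+\tau}\le\Lambda^4K^{-4}.
\end{align}
In the same way $\Var\,T_2\lesssim\|\theta\|^2/n+N_\eta/n^2$. If $\|\theta\|^2\lesssim\Lambda^2a^2w$, this gives
\begin{align}\label{eq:var2}
\Var\,T_2/(a^2w)^2\lesssim\Lambda^2\ell/\eta^4=\Lambda^2K^{-4}.
\end{align}

\medskip\noindent\emph{Clustered coefficient.} Use a window in which (\ref{eq:fragment}) holds, assume the event of Lemma \ref{lem:pilot}, and put $\Lambda=A/a$. The curve $\gamma$ is Lipschitz, so Lemma \ref{lem:fit} with constant $P$ gives
\[
|\bar f-\beta|\lesssim A\one\{|t-\gamma(u)|\le Cw'\}+o(a\sqrt\eta).
\]
As $w'=o(w)$, the last integral in (\ref{eq:energy}) is $o(A^2w)$, and replacing $\bar f$ by $\beta$ changes each $\theta_q$ and $\tilde\theta_q$ by $o(\Lambda\theta_0)$. The function $\beta^\star$ is $O(A)$ and vanishes at vertical distance more than $O(w)$ from $\gamma$, with constants that depend only on $\psi^0$. So for large $n$,
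\begin{align}\label{eq:altenergy}
\|\theta\|^2\le C_1A^2w .
\end{align}

Over an interval $J$, write the border as $z=z_J(v)$. Then
\[
\langle\beta,\psi_q\rangle=\Lambda\theta_0\int\chi_0(v)\Psi(z_J(v)-j-kv)dv,
\]
and the same formula holds with $\tilde\psi$ and $\tilde\Psi$. Therefore $|\theta_q|+|\tilde\theta_q|\lesssim\Lambda\theta_0$ and $\tilde\theta_q\ge-2\varrho\Lambda\theta_0$ for all $q$.

Suppose that $J$ lies in a column with $\|D_I\|_{1/\tau}\le M$. Since $M(b/\ell)^{1/\tau}\le\eta$, Taylor's formula puts $z_J$ within $1$ of an affine function whose intercept and slope are at most $M/\eta$ and $Mb/(\ell\eta)$ in absolute value. Rounding both toward zero gives an index $q$ with $|z_J(v)-j-kv|\le3$ on $[0,1]$. For this index, $|\theta_q|$ and $\tilde\theta_q$ are at least $\Lambda\theta_0/2$. There are at least $1/(2b)$ such intervals, and their indices contribute at least $A^2w/8$ to $\|\theta\|^2$. Hence $\E T_2\ge\Lambda^2a^2w/8$, and
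\[
\E T_3\ge\sum_q\theta_q^2(\tilde\theta_q+2\varrho\Lambda\theta_0)-3\varrho\Lambda\theta_0\|\theta\|^2\ge\Big(\frac1{16}-3\varrho C_1\Big)\Lambda\theta_0A^2w=\frac{\Lambda^3\theta_0a^2w}{32}.
\]
By (\ref{eq:var3}), (\ref{eq:var2}) and Chebyshev's inequality, (\ref{eq:rule}) fails with conditional probability $O(K^{-4})$.

\medskip\noindent\emph{Smooth coefficient.} Here the window and the pilot curve are arbitrary. Taylor's formula, the vanishing moments and Lemma \ref{lem:fit} give
\[
|\beta^\star|+|\bar f-\beta|\lesssim Lw^r+o(a\sqrt\eta)\quad\text{on }\mathcal U .
\]
By (\ref{eq:energy}), $\E T_2\lesssim L^2w^{2r}h+o(a^2w)$. Under the first condition in (\ref{eq:cond}), with $c$ small in terms of $K$ and $r$, we get $\E T_2\le a^2w/32$. By (\ref{eq:var2}), $T_2$ then reaches its threshold with probability $O(K^{-4})$.

Under the second condition $r\le2$, so $\tilde\psi$ also annihilates the Taylor polynomial in $t$. Thus $|\theta_q|+|\tilde\theta_q|\lesssim\{Lw^r+o(a)\}\sqrt{bw}$, and for small $c$ the left side is at most $\min(\varrho,1)\theta_0$. It follows that $\E T_3\le0$. By (\ref{eq:var3}), $T_3$ reaches its threshold with probability $O(K^{-4})$.

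The constants in these $O(K^{-4})$ bounds do not depend on $r$. A union bound over the windows and a large $K$ complete the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}
For $a=Ca_n^*$, Assumption (A4) holds and
\[
a^2\ell^{-\nu}\ge a^2(na^2)^{\nu/(\alpha+1)}=C^{2+2\nu/(\alpha+1)}.
\]
So $L\ell^{\nu/2}\le ca$ when $C$ is large. This is the first condition in (\ref{eq:cond}) if $r\ge r_\alpha$. It is the second if $r<r_\alpha$, since $r_\alpha<2$. Apply Lemma \ref{lem:main} with $\delta/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We first prove (i). If $\alpha=1$, we redefine $\tau$ in this proof to be a number in $(1/2,1)$ with $2r-1>4/(1+\tau)$. This is possible because $r>3/2$, and it does not change $\nu$. In all cases we now have $1/2\le\tau<1$ and $2r-1\ne4/(1+\tau)$. Fix $\kappa$ strictly between $2r-1$ and $4/(1+\tau)$, so that $\kappa>0$.

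Let $a$ be a constant multiple of $a_n^*$, and let $\ell,h$ be as in (\ref{eq:scales}). For a large constant $K$, define $R_0$ and $R_1$ by $R_1^\kappa=R_0^{\kappa+1}$ and
\[
R_0=K\ell^{-1/(5+\tau)}\ \text{ if }\ 2r-1<\kappa,\qquad R_1=K\ell^{-1/4}\ \text{ if }\ 2r-1>\kappa .
\]
Since $R_1^{-4}=R_0^{-4-4/\kappa}$, in both cases
\begin{align}\label{eq:Rchoice}
R_0^{-5-\tau}+R_1^{-4}\le2K^{-4}\ell .
\end{align}

\medskip\noindent\emph{Step 1: the clustered prior.} Fix an even $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Let $\Kc$ be the following finite family of functions on $[-2,2]$. It contains $1,v,v^2$. If $\tau>1/2$, it also contains
\[
2^{-j/\tau}\chi(2^jv-i),\qquad 0\le j\le j_0=\lceil\tau\log_2R_0\rceil,\quad |i|\le2^{j+1}.
\]
Let $G=\sum_{k\in\Kc}U_kk$, where the $U_k$ are independent with a fixed density in $C_c^\infty(-1,1)$. With independent copies $G_i$ of $G$, put
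\[
\Gamma(v)=\sum_{i\in\mathbb Z}\chi(v-i)G_i(v-i).
\]
For every realization,
\begin{align}\label{eq:Gamma}
\|\Gamma\|_\alpha\lesssim1,\qquad \sup|\Gamma^{(d)}|\lesssim R_0^{d-1}\quad\text{for each fixed }d\ge1 .
\end{align}
This is immediate for $\tau=1/2$. Otherwise $1<1/\tau<2$ and $\alpha\le1/\tau$. The bumps of level $j$ have bounded overlap and contribute $O(2^{j(d-1/\tau)})$ to the $d$th derivative. Summing over $j\le j_0$ gives the second bound. The first follows from $\sum_j2^{j(1-1/\tau)}\min(1,2^j|x|)\lesssim|x|^{1/\tau-1}$.

Extend the coordinates of one window to the plane. For the rest of the proof, let $v=u/\ell$ and $z=(t-1/2)/(c_0h)$, where $c_0$ is a small constant. By (\ref{eq:Gamma}), the function $a\one\{z>\Gamma(v)\}$ belongs to $\Cc(\alpha,a)$.

\medskip\noindent\emph{Step 2: the smooth prior.} Let $z_0$ be the first positive zero of the Bessel function $J_0$. Define an odd and an even phase by
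\begin{align*}
\phi_o(\xi)&=z_0\{1-\chi(\xi/R_0)\}\,\chi(\xi/(2R_1))\,\mathrm{sgn}(\xi)\sin\big(|\xi/R_0|^{\kappa+1}\big),\\
\phi_e(\xi)&=\tfrac\pi2\{1-\chi(\xi/R_1)\},
\end{align*}
and put $\phi=\phi_o+\phi_e$. Then $\phi=0$ on $[-R_0,R_0]$. For $R\ge R_0$,
\begin{align}\label{eq:delay}
\sup_{|\xi|\le R}|\phi_o'(\xi)|\lesssim\varepsilon_R,\qquad\text{where }\ \varepsilon_R=(R/R_1)^\kappa\ge1/R_0 .
\end{align}
For $0\le\lambda\le1$, define the complex profile
\[
E_\lambda(z)=\one\{z>0\}+\mathcal F^{-1}\big[(e^{\ii\lambda\phi(\xi)}-1)/(\ii\xi)\big](z).
\]
For $|\xi|\ge4R_1$ the numerator is constant, and this range contributes a bounded Dirichlet integral. Hence $|E_\lambda|\lesssim\log n$.

Let $P=\re E_1$. It is the unit step filtered by the multiplier $e^{\ii\phi_o}\cos\phi_e$, which vanishes for $|\xi|\ge2R_1$. The smooth prior is the law of $\beta=aP(z-\Gamma(v))$. We claim that
\begin{align}\label{eq:holder}
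\|\beta\|_r\lesssim K^ra\ell^{-\nu/2}.
\end{align}

Write $P=\sum_RP_R$ over $R=R_0,2R_0,4R_0,\dots$, using the frequency cutoff $\chi(\xi/(2R_0))$ for $R=R_0$ and $\chi(\xi/(2R))-\chi(\xi/R)$ for the other $R$. Only $R\le2R_1$ contributes. The piece $P_{R_0}$ is bounded by a constant. Indeed, it is a mollified step plus a Fourier integral of size $O(\int_{R_0}^{4R_0}d\xi/\xi)$.

For $2R_0\le\xi\le2R_1$, the Jacobi--Anger expansion and $J_0(z_0)=0$ give
\[
e^{\ii\phi_o(\xi)}=\sum_{j\ne0}J_j(z_0)\exp\{\ii j(\xi/R_0)^{\kappa+1}\},
\]
with absolutely summable coefficients. Negative $\xi$ are symmetric. We use van der Corput's lemma \citep[Chapter VIII, Section 1.2]{stein}: if $\Phi$ is real and $|\Phi''|\ge\Lambda$ on an interval, then $|\int e^{\ii\Phi}F|\le C\Lambda^{-1/2}(\sup|F|+\int|F'|)$ over that interval. In $P_R$, for $R\ge2R_0$, the amplitude has supremum and total variation $O(1/R)$. Each phase $j(\xi/R_0)^{\kappa+1}+\xi z$ has second derivative at least $cR^{-2}(R/R_0)^{\kappa+1}$ in absolute value. Therefore
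\[
\sup|P_R|\lesssim(R/R_0)^{-(\kappa+1)/2}.
\]

The frequencies of $P_R$ are at most $4R$. By Bernstein's inequality for band-limited functions, (\ref{eq:Gamma}), the chain rule and $\ell\ge h$, the derivatives of order $d$ of $P_R(z-\Gamma(v))$ in $(u,t)$ are $O\{(R/h)^d\sup|P_R|\}$. Interpolating between consecutive orders gives
\[
\|\beta\|_r\lesssim ah^{-r}\sum_{R_0\le R\le2R_1}R^r(R/R_0)^{-(\kappa+1)/2}.
\]
This geometric sum is $O(R_0^r)$ if $2r-1<\kappa$. If $2r-1>\kappa$, it is $O(R_1^{r-1/2})$, because $(R_1/R_0)^{\kappa+1}=R_1$. Both cases give (\ref{eq:holder}).

\medskip\noindent\emph{Step 3: reduction to one block.} Take zero nuisance functions and $N(0,\sigma^2)$ errors, and put $\sigma_0=\sigma/B$. Consider a Poisson process on $\Omega$ with intensity $2nC_f$, at whose points we observe $Y=\beta(\s)+N(0,\sigma_0^2)$. Thinning produces at least $n$ independent locations with the correct density, with probability tending to one. At each we can draw $\x$ from its conditional law and set $y=x_1Y+N(0,\sigma^2-x_1^2\sigma_0^2)$. This reproduces (\ref{eq:model}). So it suffices to bound the total variation distance between the two mixtures in the Poisson experiment.

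Let $\rho\in C_c^\infty(-1,1)$ be nonnegative with $\sum_i\rho(v-i)=1$. For $j=0,\dots,4$, let $\lambda_j(v)$ be the sum of $\rho(v-i)$ over the $i$ with $(i\bmod 4)<j$. Let $\Pb_j$ be the mixture law of the Poisson experiment with complex signal $aE_{\lambda_j(v)}(z-\Gamma(v))$ and independent $N(0,\sigma_0^2)$ noise in the real and imaginary parts. The real parts of the data under $\Pb_0$ and $\Pb_4$ follow our two mixtures. It is therefore enough to compare $\Pb_j$ with $\Pb_{j+1}$.

Condition on all $G_i$ with $i\not\equiv j\pmod4$. The data in the blocks $\{i-2\le v<i+2\}$, $i\equiv j$, are then independent under both laws, and $O(1/\ell)$ blocks meet $\Omega$. Center one block at zero, and enlarge its region of observation to $[-2,2]\times[-T,T]$ in the coordinates $(v,z)$, with $T$ large. The two signals are $aF$ and $a\tilde F$, where
\[
F=E_{\lambda(v)}\big(z-\Gamma_*(v)-\chi(v)G(v)\big),
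\]
the functions $\lambda,\Gamma_*$ are fixed, and $\tilde F$ has $\lambda+\rho$ in place of $\lambda$. Put
\[
W=F-\E F,\qquad \tilde W=\tilde F-\E F,\qquad V=\E|W|^2 .
\]
The Fourier transforms of $W$ and $\tilde W$ in $z$ are the common unimodular factor $e^{\ii\lambda\phi-\ii\xi\Gamma_*}$ times
\begin{align}\label{eq:FT}
\frac{e^{-\ii\xi\chi G}-\E e^{-\ii\xi\chi G}}{\ii\xi}\qquad\text{and}\qquad\frac{e^{\ii\rho\phi}e^{-\ii\xi\chi G}-\E e^{-\ii\xi\chi G}}{\ii\xi},
\end{align}
respectively. So $W$ and $\tilde W$ have bounded $L_2$ norms on $[-2,2]\times\Rc$. Both are $O(\log n)$ pointwise.

Let $\varsigma=a/\sigma_0$, let $\mathsf n$ be the intensity of locations in $(v,z)$, and put $\vartheta=\mathsf n\varsigma^2$. Then $\vartheta\asymp na^2h\ell\asymp1$. Given the locations, let $\mathcal L$ and $\tilde{\mathcal L}$ be the two mixture densities relative to the Gaussian law with mean $a\E F$. Since $\E W=0$, Jensen's inequality gives $\mathcal L\ge\exp(-\varsigma^2\sum V/2)$, where the sum is over the locations. The conditional chi-square divergence is thus at most $\exp(\varsigma^2\sum V/2)$ times the second moment of $\tilde{\mathcal L}-\mathcal L$ under that Gaussian law.

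Let primes denote an independent copy of $G$, and expand the square. Each term has Gaussian expectation $\E\exp(\varsigma^2\sum\re W_1\overline{W_2'})$, with $W_1,W_2\in\{W,\tilde W\}$. After we include the Jensen factor and average over the Poisson locations, it becomes
\begin{align*}
&\E\exp\Big[\mathsf n\int\big\{e^{\varsigma^2(V/2+\re W_1\overline{W_2'})}-1\big\}\Big]\\
&\qquad=\E\exp\Big[\vartheta\int\big(V/2+\re W_1\overline{W_2'}\big)+O(a^2\log^2n)\Big].
\end{align*}
Let $T\to\infty$, and write $\langle W_1,W_2\rangle=\re\int W_1\overline{W_2}$. The squared Hellinger distance in the block is at most the chi-square divergence, hence at most $C(S+a^2\log^2n)$, where
\begin{align}\label{eq:S}
S=\E\big\{e^{\vartheta\langle\tilde W,\tilde W'\rangle}-2e^{\vartheta\langle\tilde W,W'\rangle}+e^{\vartheta\langle W,W'\rangle}\big\}.
\end{align}

\medskip\noindent\emph{Step 4: a Cauchy process representation.} Define
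\[
\mathfrak m(dv,d\xi)=\frac{\vartheta\chi(v)}{2\pi\xi^2}\,dv\,d\xi,\qquad \mu(v,\xi)=e^{\ii\rho(v)\phi_o(\xi)}\cos\{\rho(v)\phi_e(\xi)\},\qquad N(G)=\|W\|^2 .
\]
Where $\rho\phi\ne0$, we have $\chi=1$ and $|\xi|\ge R_0$. There $|\E e^{-\ii\xi G(v)}|\lesssim|\xi|^{-6}$, because the coefficient of the constant function in $G$ has a smooth density. Plancherel's identity and (\ref{eq:FT}) now give
\begin{align*}
\langle W,W'\rangle&=\tfrac12N(G)+\tfrac12N(G')-\tfrac12\int\chi|G'-G|,\\
\langle\tilde W,\tilde W'\rangle&=\langle W,W'\rangle+O(R_0^{-7}),\\
\langle\tilde W,W'\rangle&=\langle W,W'\rangle+\vartheta^{-1}\int(\mu-1)e^{\ii\xi(G'-G)}d\mathfrak m+O(R_0^{-7}).
\end{align*}
In the last line, taking the real part replaces $e^{\ii\rho\phi(\xi)}$ by $\{e^{\ii\rho\phi(\xi)}+e^{-\ii\rho\phi(-\xi)}\}/2=\mu$.

Let $\{(v_i,\xi_i)\}$ be an auxiliary Poisson process with intensity $\mathfrak m$. For bounded $k$, let $X(k)=\sum_i\xi_ik(v_i)$, defined by symmetric truncation of the small $\xi_i$. This is the integral of $k$ against a time-changed Cauchy process. Put $\Pi=\prod_i\mu(v_i,\xi_i)$, in which only finitely many factors differ from one. The exponential formula \citep[Chapter 3]{kingman} and the identity $\int(1-\cos\xi x)\xi^{-2}d\xi=\pi|x|$ give
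\[
\E e^{\ii X(k)}=\exp\Big(-\frac\vartheta2\int\chi|k|\Big),\qquad
\E\big\{\Pi e^{\ii X(k)}\big\}=\E e^{\ii X(k)}\cdot\exp\Big\{\int(\mu-1)e^{\ii\xi k}d\mathfrak m\Big\}.
\]
Insert $k=G'-G$ and exchange the expectations in (\ref{eq:S}). We obtain
\begin{align}\label{eq:cauchy}
S=2\,\E\big\{|\mathcal A(X)|^2(1-\re\Pi)\big\}+O(R_0^{-7}),\qquad \mathcal A(X)=\E_G\,e^{\vartheta N(G)/2+\ii X(G)}.
\end{align}
The integrand is nonnegative, because $|\Pi|\le1$.

Up to an additive constant, $N(G)=\int\chi(v)\E_{G'}|G(v)-G'(v)|\,dv$. The function $x\mapsto\E|x-G'(v)|$ has slope in $[-1,1]$, and its second derivative is twice the density of $G'(v)$. That density is a convolution with the fixed smooth density of the $U_k$. Hence $N$ is bounded and has uniformly bounded derivatives of each order in every single $U_k$. As $X(G)=\sum_kU_kX(k)$, five integrations by parts in $U_k$ give
\begin{align}\label{eq:decay}
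|\mathcal A(X)|\lesssim(1+\|X\|_*)^{-5},\qquad \|X\|_*=\max_{k\in\Kc}|X(k)| .
\end{align}

\medskip\noindent\emph{Step 5: the three largest jumps.} We show that for every $m\ge1$,
\begin{align}\label{eq:smallball}
\E\big[(1-\re\Pi)\one\{\|X\|_*\le m\}\big]\lesssim m^8\big(R_0^{-5-\tau}+R_1^{-4}\big).
\end{align}
Order the atoms so that $|\xi_1|>|\xi_2|>\cdots$, and put $\zeta=|\xi_3|$. The first three atoms have density $\exp(-\mathfrak m\{|\xi|>\zeta\})\le e^{-c/\zeta}$ with respect to $\mathfrak m^{\otimes3}$ on ordered triples. Given them, the others form a Poisson process with intensity $\mathfrak m$ restricted to $\{|\xi|<\zeta\}$. Write $Y(k)$ for their contribution to $X(k)$. The conditional law of $Y$ depends only on $\zeta$. Put
\[
D=m+|Y(1)|+|Y(v)|+|Y(v^2)|,\qquad \Xi=1+D/\zeta .
\]
We have $\Pi=1$ unless $R/2<|\xi_1|\le R$ for some $R\in\{2R_0,4R_0,\dots\}$. Fix such an $R$ and suppose that $\|X\|_*\le m$.

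(a) \emph{The first two atoms nearly cancel.} Applying $X$ to $1$ and to $v-v_2$ gives
\[
|\xi_1+\xi_2|\le\Xi\zeta,\qquad |v_1-v_2|\lesssim\Xi\zeta/R .
\]
Since $\zeta\le|\xi_2|$, the first bound also gives $|\xi_2|\ge R/(4\Xi)$. We deduce that
\begin{align}\label{eq:mismatch}
1-\re\Pi\lesssim\min(1,\Xi^2\zeta^2\varepsilon_R^2)\le\Xi^2\min(1,\zeta^2\varepsilon_R^2).
\end{align}
Indeed, if $\zeta\ge R_0$ or $R>R_1$, then $\Xi\zeta\varepsilon_R\ge1$ and the bound is trivial. Otherwise
\[
\Pi=\exp\big[\ii\{\rho(v_1)\phi_o(\xi_1)+\rho(v_2)\phi_o(\xi_2)\}\big].
\]
As $\phi_o$ is odd and bounded, (\ref{eq:delay}) bounds this phase by $C(|v_1-v_2|+\varepsilon_R|\xi_1+\xi_2|)\lesssim\Xi\zeta\varepsilon_R$.

(b) \emph{The third atom is close to one of the first two.} We construct $d\in(0,4]$, a function of $(v_3,\xi_3,Y)$ only, such that $\min(|v_3-v_1|,|v_3-v_2|)\le d$ whenever $\|X\|_*\le m$, and
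\begin{align}\label{eq:d}
\E_Y(\Xi^6d)\lesssim
\begin{cases}m^6\zeta^{-6},&\zeta<1,\\ m^6(\zeta^{-\tau}+R_0^{-\tau}),&\zeta\ge1.\end{cases}
\end{align}
For $|k|\le4$, the odd cumulants of $Y(k)$ vanish, and the cumulant of even order $j$ is $O(\zeta^{j-1})$. If $\zeta<1$, take $d=4$, and (\ref{eq:d}) follows. If $\zeta\ge1$, the cumulant bounds give $\E Y(k)^2\lesssim\zeta$ and $\E(D/\zeta)^6\lesssim m^6/\zeta$. Since $\Xi^6d\lesssim d+(D/\zeta)^6$, it remains to arrange that
\begin{align}\label{eq:Ed}
\E_Yd\lesssim(m/\zeta)^\tau+R_0^{-\tau}.
\end{align}

If $\tau=1/2$, apply $X$ to $(v-v_1)(v-v_2)$. This gives $\zeta|v_3-v_1||v_3-v_2|\lesssim D$, so we may take $d=\min\{4,C(D/\zeta)^{1/2}\}$. For $x\ge1$, an atom with $|\xi|>x$ occurs with probability $O(1/x)$, and the smaller atoms contribute variance $O(x)$ to $Y(k)$. Hence $\Pb(|Y(k)|>x)\lesssim1/x$. Thus $\E D^{1/2}\lesssim m^{1/2}$, which proves (\ref{eq:Ed}).

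If $\tau>1/2$ and $\zeta<2m$, take $d=4$. If $\tau>1/2$ and $\zeta\ge2m$, let $j\le j_0$ be the largest level with $2^{j/\tau}m\le\zeta/2$. Then $2^{-j}\lesssim(m/\zeta)^\tau+R_0^{-\tau}$. Let $k(v)=\chi(2^jv-i)$, where $i$ is an integer nearest to $2^jv_3$. We have $k(v_3)=1$, and $|X(k)|\le\zeta/2$ because $2^{-j/\tau}k\in\Kc$. If $|Y(k)|<\zeta/2$, then $k$ cannot vanish at both $v_1$ and $v_2$, and we take $d=3\cdot2^{-j}$. Otherwise we take $d=4$. The latter case has probability $O(1/\zeta)$ by Chebyshev's inequality, which again proves (\ref{eq:Ed}).

(c) \emph{Integration.} Fix the third atom and $Y$, and integrate over the first two atoms. Both have $|\xi|\ge R/(4\Xi)$. One of them is within $d$ of $v_3$, which confines it to a set of $\mathfrak m$-measure $O(d\,\Xi/R)$. Given that atom, $|X(1)|\le m$ confines the value $\xi$ of the other to an interval of length $2m$. Then $|X(v)|\le m$ confines its position to an interval of length $2m/|\xi|$. This set has measure $O(m^2\Xi^3/R^3)$. So the admissible pairs have measure $O(m^2\Xi^4d\,R^{-4})$.

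By (\ref{eq:mismatch}) and (\ref{eq:d}), the contribution of $R$ to the left side of (\ref{eq:smallball}) is at most
\[
Cm^8R^{-4}\Big\{\min(1,\varepsilon_R^2)\int_0^1\zeta^{-8}e^{-c/\zeta}d\zeta+\int_1^\infty\min(1,\zeta^2\varepsilon_R^2)(\zeta^{-\tau}+R_0^{-\tau})\frac{d\zeta}{\zeta^2}\Big\}.
\]
As $\tau<1$ and $\varepsilon_R\ge1/R_0$, this is $O\{m^8R^{-4}\min(1,\varepsilon_R)^{1+\tau}\}$. For $R\le R_1$ these terms form a geometric sequence whose ratio differs from one, because $\kappa(1+\tau)\ne4$. Apart from the factor $m^8$, its end terms have orders $R_0^{-5-\tau}$ and $R_1^{-4}$. The terms with $R>R_1$ add $O(m^8R_1^{-4})$. This proves (\ref{eq:smallball}).

\medskip\noindent\emph{Step 6: conclusion.} By (\ref{eq:decay}), $|\mathcal A(X)|^2\lesssim\sum_mm^{-10}\one\{\|X\|_*\le m\}$, where $m$ runs over $1,2,4,\dots$. Combining (\ref{eq:cauchy}), (\ref{eq:smallball}) and (\ref{eq:Rchoice}) gives $S\lesssim K^{-4}\ell$, uniformly in the conditioning of Step 3. Squared Hellinger distances are subadditive over independent blocks, and total variation is convex. Hence
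\[
\mathrm{TV}(\Pb_0,\Pb_4)\lesssim\big(K^{-4}+a^2\ell^{-1}\log^2n\big)^{1/2}.
\]
For $a=ca_n^*$ we have $a^2\ell^{-\nu}\to c^{2+2\nu/(\alpha+1)}$. Since $\nu>1$ and $\ell$ decays polynomially, the second term tends to zero. Choose $K$ so that the total variation is eventually below $\delta$. Then choose $c$ so small that (\ref{eq:holder}) gives $\|\beta\|_r\le L$ in the original coordinates. Both priors are bounded by $B$ for large $n$. The two maximal error probabilities of any test therefore add up to at least $1-\delta-o(1)$. This proves (i).

For (ii), choose $\alpha'\ge\alpha$ and $r'\ge r$ that are covered by (i). The exponent in (\ref{eq:rate}) is continuous, so we can make it differ from its value at $(\alpha,r)$ by less than $\iota$. On the line and on the plane, a H\"older norm is bounded by a constant times any H\"older norm of higher order. After decreasing $c_0$ and $c$, the priors built for $(\alpha',r')$ are thus supported, for large $n$, in $\Cc(\alpha,n^{-\iota}a_n^*)$ and $\Sc(r,L)$. Since $\delta$ is arbitrary, (ii) follows.
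\end{proof}

\end{document}
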